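# ON THE RELATION BETWEEN BASKET OPTIONS AND MOMENTS: BOUNDS FOR SYMMETRIC PAYOFFS ON MANY STOCKS

Claude

*Autonomous unpublished manuscript*

Exact prices of options on all baskets determine the price of every European claim. We ask what survives when quotes have bid-ask spreads or only finitely many baskets trade. We assume that stock prices are bounded, allow long-short baskets, and measure information by the worst-case width of the no-arbitrage interval. For every symmetric payoff that is Lipschitz in the maximum norm, we prove that quotes on all baskets with spread $\varepsilon$ are equivalent to the mixed moments of $\Theta(\log(1/\varepsilon))$ stocks at a time. The equivalence holds up to any fixed additive tolerance, with constants independent of the number of stocks. For the best-of call and the worst-of put on $m$ stocks, struck at the middle of the price range, we obtain a zero-one law. Exact prices at all strikes on any $e^{o(\sqrt m)}$ baskets can leave essentially every price possible, and so can quotes on all baskets with spread $e^{-o(\sqrt m)}$. Both exponents are of optimal order. As a consequence, approximating the maximum of $m$ numbers in $[0,1]$ uniformly within a fixed $\delta<1/4$ takes $e^{\Theta(\sqrt m)}$ ridge functions, with no restriction on their size.

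## 1. INTRODUCTION

A basic principle of financial economics is that options complete markets. Calls of all strikes on a portfolio reveal the risk-neutral law of that portfolio, and the laws of all portfolios reveal the joint law of the stocks. This argument uses infinitely many prices, each known exactly. When the number of stocks is large, three questions arise:

(1) How tight must the quotes on basket options be before they determine the price of a given derivative?

(2) If the quotes are exact, on how many baskets must options trade?

(3) How does the information in these quotes compare with the information in moments?

The spanning principle goes back to Ross (1976) and Breeden and Litzenberger (1978). Boyle and Lin (1997) bound the price of a call on the maximum of several assets using means and covariances. Bertsimas and Popescu (2002), whose paper is our starting point, treat moments, option prices, and transaction costs in one optimization framework. For one stock they pass between moments and option prices in both directions, and for several stocks they show that optimal bounds are NP-hard to compute. Relaxations and algorithms for the multi-asset problem were developed by d'Aspremont and El Ghaoui (2006), Henrion et al. (2021), and Neufeld et al. (2023). Bossu et al. (2025) study spanning by basket options through its connection with neural networks, and Lim and Zhang (2026) study the recovery of distributions and prices from noisy basket quotes. Our concern is how the amount of information required grows with the number of stocks.

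The closest results of this kind concern networks with one hidden layer, of which a portfolio of basket calls is an example. Eldan and Shamir (2016) and Daniely (2017) prove exponential lower bounds for specially constructed oscillating functions, the former on an unbounded domain and the latter under a bound on the weights. For the maximum function, Safran et al. (2024) prove lower bounds in mean square, for vanishing error and exponentially bounded weights. To our knowledge, no superpolynomial lower bound was known for the maximum at a fixed uniform error.

To state the problem, let the prices at maturity lie in $\Omega=[0,2]^m$, and let the interest rate be zero. A *basket call* pays $(w\cdot x-K)^+$, where $\|w\|_1\le1$ and $K\in R$. The weights may have either sign. Its price under a law $\mu$ on $\Omega$ is denoted by $c_\mu(w,K)$. Given some data, the no-arbitrage interval of a payoff $\phi$ consists of the values $E_\mu[\phi]$ over all laws consistent with the data. With transaction costs, consistency means that each expectation lies between the bid and the ask (Jouini and Kallal 1995).

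Write $\Delta=E_\mu[\phi]-E_\nu[\phi]$. The largest possible width of the interval, under three kinds of data, is

$$
\begin{aligned}
M_k(\phi)&=\sup\{\Delta:\ \mu,\nu\text{ agree on all mixed moments involving at most }k\text{ stocks}\},\\
T_\varepsilon(\phi)&=\sup\{\Delta:\ |c_\mu(w,K)-c_\nu(w,K)|\le\varepsilon\text{ for all }w,K\},\\
B_N(\phi)&=\inf_{w_1,\dots,w_N}\ \sup\{\Delta:\ c_\mu(w_l,K)=c_\nu(w_l,K)\text{ for all }l,K\}.
\end{aligned}
$$

The moments in the first line may have any order. Thus the condition says that any $k$ stocks have the same joint law under $\mu$ and $\nu$, and $M_k=0$ for $k\ge m$. All three quantities are worst cases over the data. A lower bound asserts that some arbitrage-free quotes leave a wide interval, and an upper bound applies to all quotes.

We call $\phi$ *admissible* if it is invariant under permutations of the stocks and
$$|\phi(x)-\phi(y)|\le\|x-y\|_\infty .$$
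Examples are calls and puts on the best, the worst, or the median stock, on an average of the top-ranked stocks, and on an equally weighted index of capped stocks.

The paper is organized around the following results.

1. In §2 we recall the duality between widths and hedging errors. For rank-based options, $M_k$ is the value of a small linear optimization problem.

2. In §3 we show that, for admissible payoffs and any fixed tolerance, the moments of $k$ stocks at a time can be replaced by quotes with spread $e^{-O(k)}$, or by $me^{O(k)}$ exactly priced basket calls.

3. In §4 we prove the converse for spreads. This answers Questions (1) and (3) for all admissible payoffs, with constants independent of $m$.

4. In §5 we prove a converse for exact prices, for admissible payoffs that depend only on the amounts $(x_i-1)^+$. The main tool is a finite-dimensionality property of baskets, which removes any need to bound the size of positions.

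5. In §6 we show that for the call on the $j$th best stock, with strike 1 and $j\le m/2$, the critical values of $k$, $\log(1/\varepsilon)$, and $\log N$ are all of order $\sqrt{jm}$. This answers Question (2) for these options.

## 2. BOUNDS GIVEN MOMENT INFORMATION

The results in this section are standard, or follow quickly from known ones. The norm $\|\cdot\|$ of a function is the supremum norm. The following proposition is proved in the Appendix.

**PROPOSITION 1.** *Let $V$ be a linear space of continuous functions on a compact metric space, containing the constants, and let $\phi$ be continuous. The maximum of $E_\mu[\phi]-E_\nu[\phi]$ over laws that agree on $V$ is attained, and equals $2\inf_{f\in V}\|\phi-f\|$.*

Thus $M_k/2$ is the least error in hedging $\phi$ by a sum of continuous claims on $k$ stocks each. Similarly, $B_N/2$ is the least error in hedging $\phi$ by a sum of $N$ *ridge functions*,
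$$f(x)=\sum_{l=1}^N g_l(w_l\cdot x),\qquad g_l\text{ continuous}. \tag{1}$$

Let $x_{(1)}\ge\dots\ge x_{(m)}$ be the ordered prices, and let $\phi_j(x)=(x_{(j)}-1)^+$. This payoff is admissible and takes values in $[0,1]$. For binary variables, the connection with polynomial approximation used below appears in Bogdanov et al. (2016).

**PROPOSITION 2.** *(a) Let $\phi=\sum_j a_j\phi_j$, and let $F(s)=a_1+\dots+a_s$, with $F(0)=0$. Then*
$$M_k(\phi)=2\min_{\deg p\le k}\ \max_{s=0,\dots,m}|F(s)-p(s)|. \tag{2}$$

*(b) For every $\eta\in(0,1)$ there are $c,C>0$ such that, for all $1\le j\le m$,*
$$M_k(\phi_j)\ge1-\eta\ \text{ if }k\le c\sqrt{j(m+1-j)},\qquad M_k(\phi_j)\le\eta\ \text{ if }k\ge C\sqrt{j(m+1-j)}.$$

PROOF. (a) Let $n_t(x)$ be the number of coordinates exceeding $t$. Then $\phi(x)=\int_1^2F(n_t(x))\,dt$. If $\deg p\le k$, then $p(n_t(x))$ is a sum of functions of at most $k$ coordinates. This proves that the left side of (2) is at most the right side.

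Conversely, Proposition 1 gives two laws on $\{0,\dots,m\}$ with the same first $k$ moments, under which the expectations of $F$ differ by the right side of (2). Draw $s$ from either law, set $s$ randomly chosen prices to 2, and set the others to 0. The payoff is $F(s)$. The probability that $l$ given prices all equal 2 is $E\binom sl/\binom ml$. For $l\le k$ these probabilities agree under the two laws, and they determine the joint laws of $k$ stocks.

(b) Here $F(s)=1\{s\ge j\}$. Paturi (1992) shows that the least degree of a polynomial within $1/3$ of this function on $\{0,\dots,m\}$ is $\Theta(\sqrt{j(m+1-j)})$, with absolute constants; for $j=1$ see also Nisan and Szegedy (1994). By the Weierstrass theorem, any fixed error below $1/2$ can be reduced to any other fixed positive error by composing with a fixed polynomial. This multiplies the degree by a constant, and the claim follows from (2). □

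## 3. BOUNDS GIVEN MANY BASKET OPTION PRICES

A *portfolio* is a payoff of the form $b+\int(w\cdot x-K)^+\,d\rho(w,K)$, where $\rho$ is a finite signed measure on basket calls. Its *notional* is the total variation of $\rho$.

**THEOREM 1 (OPTIONS IN PLACE OF MOMENTS).** *Let $\phi$ be admissible, and let $k,q$ be positive integers.*

*(a) Some portfolio of notional at most $(8q)^{3k}$ is uniformly within $M_k(\phi)/2+5/q$ of $\phi$. Hence*
$$T_\varepsilon(\phi)\le M_k(\phi)+11/q\qquad\text{for }\varepsilon\le(8q)^{-4k}.$$

*(b) Some portfolio of at most $m(8q)^{10k}$ calls is uniformly within $M_k(\phi)/2+11/(2q)$ of $\phi$. Hence*
$$B_N(\phi)\le M_k(\phi)+11/q\qquad\text{for }N\ge m(8q)^{10k}.$$

Hedging each group of $k$ stocks separately would introduce a factor $\binom mk$. We use symmetry to avoid it. The passage from a Fourier representation to a sampled portfolio follows Barron (1993) and Breiman (1993).

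PROOF. We may assume that $k\le m$ and, after subtracting a constant, that $\|\phi\|\le1$. By Proposition 1 there is a sum $f$ of continuous functions of $k$ coordinates with
$$\|\phi-f\|\le\min(1,\ M_k(\phi)/2+1/q).$$
In particular, $\|f\|\le2$. Averaging over permutations does not increase the error, so we may take
$$f(x)=E_\sigma[h(x_{\sigma(1)},\dots,x_{\sigma(k)})], \tag{3}$$
where $\sigma$ is a uniform permutation and $h$ is symmetric.

*The Size of $h$.* Fix $y_1,\dots,y_k$ and a nonempty $I\subseteq\{1,\dots,k\}$. Draw the $m$ coordinates of $x$ independently and uniformly from the list $(y_i)_{i\in I}$. Taking expectations in (3) shows that
$$h_I=\sum_{i_1,\dots,i_k\in I}h(y_{i_1},\dots,y_{i_k})$$
satisfies $|h_I|\le2|I|^k$. By inclusion-exclusion, $k!\,h(y)=\sum_I(-1)^{k-|I|}h_I$. Therefore
$$\|h\|\le2\cdot2^kk^k/k!\le2(2e)^k.$$

*Smoothing.* Let $\Lambda$ be the density of a sum of four independent uniform variables on $[-1/2,1/2]$. It vanishes outside $(-2,2)$, and its integer translates sum to 1. Its Fourier transform is nonnegative, $\Lambda(0)=2/3$, and $\Lambda''(0)=-2$. Hence $\Lambda(y)=\frac23E[e^{\mathrm i\omega y}]$ for a random variable $\omega$ with $E[\omega^2]=3$. Define
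$$Qf(x)=\sum_{a\in\{-1,\dots,q+1\}^m}f(p_a)\prod_{i=1}^m\Lambda(qx_i/2-a_i),$$
where $p_a$ is the point of $\Omega$ nearest to $2a/q$. This is an average of values of $f$ at points within $4/q$ of $x$ in the maximum norm. Thus
$$\|\phi-Qf\|\le\|\phi-Q\phi\|+\|\phi-f\|\le M_k(\phi)/2+5/q.$$

Because $Q$ acts on each coordinate separately, $Qf$ has the form (3), with $h$ replaced by
$$\Big(\frac23\Big)^k\sum_{a\in\{-1,\dots,q+1\}^k}h(p_a)\,E\Big[\cos\sum_{i=1}^k\omega_i(qy_i/2-a_i)\Big].$$
Here the $\omega_i$ are independent copies of $\omega$. So $Qf$ is a signed mixture of functions $\cos(\xi\cdot x+b)$, of total weight at most
$$2(2e)^k(2/3)^k(q+3)^k\le2(15q)^k.$$
In each term, $t=\|\xi\|_1=\frac q2\sum_i|\omega_i|$ satisfies $E[t^2]\le3k^2q^2/4$.

*Proof of (a).* Put $w=\xi/t$ and $g(y)=\cos(ty+b)$. For $y=w\cdot x\in[-2,2]$,
$$g(y)=g(-2)+g'(-2)(y+2)^++\int_{-2}^2g''(K)(y-K)^+\,dK. \tag{4}$$
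This is a portfolio of notional at most $t+4t^2\le1+5t^2$. It follows that $Qf$ is a portfolio of notional
$$L\le10k^2q^2(15q)^k\le(8q)^{3k}.$$
If the call prices under two laws differ by at most $\varepsilon$, the prices of $\phi$ differ by at most $2\|\phi-Qf\|+\varepsilon L$. This proves (a).

*Proof of (b).* Sample $N=m(8q)^{10k}$ calls $(w_l,K_l)$ independently from $|\rho|/L$. Hold $\pm L/N$ of each, according to the sign of $\rho$, and keep the cash position. Let $s_l$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of 2, and bound the expected uniform distance from $Qf$ by
$$\frac{4L}N\,E\sup_{x\in\Omega}\Big|\sum_ls_l(w_l\cdot x-K_l)\Big|\le\frac{4L}N\big(2\sqrt{mN}+2\sqrt N\big)\le16L\sqrt{m/N}\le\frac1{2q}.$$
We used $\|w_l\|_2\le1$ and $|K_l|\le2$. Some sample is at least as good as the expectation. □

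## 4. BOUNDS UNDER BID-ASK SPREADS

A basket may contain all $m$ stocks, so its options can distinguish laws that agree on every group of $k$ stocks. We show that for exchangeable laws, moving each price slightly makes this distinction exponentially small in $k$.

### 4.1. Laws That Basket Options Cannot Distinguish

**THEOREM 2 (INDISTINGUISHABLE LAWS).** *Let $q,r$ be positive integers, and let $k\ge2000q^2r$. Let $X,\tilde X$ be exchangeable random vectors in $\Omega$ whose marginals on any set of at most $k$ coordinates agree. Then there are random vectors $Y,\tilde Y$ in $\Omega$ with*
$$\|Y-X\|_\infty\le2/q,\qquad\|\tilde Y-\tilde X\|_\infty\le2/q,$$
*such that the prices of every basket call under $Y$ and $\tilde Y$ differ by at most $2^{-r}$.*

Adding noise to suppress high frequencies is a familiar device; see, for example, Haramaty et al. (2018). Independent noise averages out in a broad index, however. We therefore round all prices using coins that share one random bias. We also need the following inequality, proved in the Appendix by the martingale method of Maurey (1979).

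**PROPOSITION 3.** *If $A$ is exchangeable with values in $[0,q]^m$, then for $\theta\in R^m$ and $\lambda\in R$,*
$$E[e^{\lambda\theta\cdot A}]\le\exp\Big(|\lambda|q\Big|\sum_i\theta_i\Big|+\tfrac12\lambda^2q^2\|\theta\|_2^2\Big).$$

PROOF OF THEOREM 2. Let $A_i=\min(\lfloor qX_i/2\rfloor,q-1)$, and define $\tilde A$ from $\tilde X$ in the same way. Independently of these vectors, draw $S$ with density
$$(2r+1)\binom{2r}r s^r(1-s)^r,\qquad0\le s\le1.$$
Given $S$, let $D_1,\dots,D_m$ be independent Bernoulli variables with mean $S$. Set
$$Y=\frac2q(A+D),\qquad\tilde Y=\frac2q(\tilde A+D).$$
Each price moves to an endpoint of a grid interval containing it, so the distance bounds hold.

Write $\chi$ for characteristic functions. We claim that
$$|\chi_D(\theta)|\,|\chi_A(\theta)-\chi_{\tilde A}(\theta)|\le2\cdot4^{-r}\qquad\text{for all }\theta\in R^m. \tag{5}$$
By periodicity we may assume that $\theta\in[-\pi,\pi]^m$. Put
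$$U=\sum_i(1-\cos\theta_i),\qquad V=\Big|\sum_i\sin\theta_i\Big|.$$

*Case 1.* $U+V\ge80r$. We have
$$\chi_D(\theta)=(2r+1)\binom{2r}r\int_0^1s^r(1-s)^r\prod_i\big(1+s(e^{\mathrm i\theta_i}-1)\big)\,ds.$$
The integrand is a polynomial, so we may integrate instead along the arc
$$s=t+\mathrm i\tau h,\qquad h=t(1-t),\qquad0\le t\le1,$$
where $\tau=\pm1$ is chosen so that $\tau\sum_i\sin\theta_i=V$. For complex $s$,
$$|1+s(e^{\mathrm i\theta_i}-1)|^2=1-2(\operatorname{Re}s-|s|^2)(1-\cos\theta_i)-2\operatorname{Im}s\,\sin\theta_i.$$
On the arc, $\operatorname{Re}s-|s|^2=h-h^2\ge3h/4$. Using $1+y\le e^y$, the product therefore has modulus at most
$$\exp(-3hU/4-hV)\le e^{-60rh}.$$
Also $|s(1-s)|\le2h$ and $|ds/dt|\le\sqrt2$. Hence
$$|\chi_D(\theta)|\le\sqrt2(2r+1)\max_{h\ge0}(8he^{-60h})^r\le5^r20^{-r}=4^{-r},$$
which gives (5).

*Case 2.* $U+V<80r$. For $|y|\le\pi$ we have $y^2\le5(1-\cos y)$ and $|y-\sin y|\le2(1-\cos y)$. Thus
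$$\|\theta\|_2^2\le400r,\qquad\Big|\sum_i\theta_i\Big|\le V+2U\le160r.$$
Proposition 3 with $\lambda=\pm2$ gives $E[e^{2|\theta\cdot A|}]\le2e^{1120q^2r}$, and the same bound holds for $\tilde A$.

The variables $\theta\cdot A$ and $\theta\cdot\tilde A$ have the same first $k$ moments. The Taylor polynomial of degree $k$ for $e^{\mathrm iy}$ has error at most $|y|^{k+1}/(k+1)!\le2^{-k-1}e^{2|y|}$. Therefore
$$|\chi_A(\theta)-\chi_{\tilde A}(\theta)|\le2^{1-k}e^{1120q^2r}\le2\cdot4^{-r}.$$
This completes the proof of (5).

*Call Prices.* Fix $w$ with $\|w\|_1\le1$, and put $\gamma=2\cdot4^{-r}$. The variables $W=\sum_iw_i(Y_i-1)$ and $\tilde W=\sum_iw_i(\tilde Y_i-1)$ lie in $[-1,1]$ and have equal means. Together with (5), this gives
$$|\chi_W(t)-\chi_{\tilde W}(t)|\le\min(\gamma,t^2).$$
The function $G(K)=E[(W-K)^+]-E[(\tilde W-K)^+]$ is continuous and vanishes outside $[-1,1]$. Its second derivative is the difference of the two laws, so its Fourier transform is $-(\chi_W-\chi_{\tilde W})/t^2$. By Fourier inversion,
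$$|G(K)|\le\frac1{2\pi}\int_{-\infty}^\infty\min(\gamma/t^2,1)\,dt=\frac{2\sqrt\gamma}\pi\le2^{-r}.\qquad\square$$

### 4.2. The Equivalence of Spreads and Moments

For $\delta>0$, let $k(\delta)$ be the least positive integer $k$ with $M_k(\phi)\le\delta$. Let $r(\delta)$ be the least positive integer $r$ with $T_{2^{-r}}(\phi)\le\delta$. The first is the number of stocks that must be observed jointly. The second is the number of binary digits to which basket options must be quoted.

**THEOREM 3 (SPREADS AND MOMENTS ARE EQUIVALENT).** *For every admissible $\phi$ and all positive integers $q,r$,*
$$M_{2000q^2r}(\phi)\le T_{2^{-r}}(\phi)+4/q. \tag{6}$$
*Consequently, there is an absolute constant $C$ such that, for all $m$, all admissible $\phi$, all $\delta>0$, and all $\eta\in(0,1]$,*
$$r(\delta+\eta)\le C\log(2/\eta)\,k(\delta),\qquad k(\delta+\eta)\le C\eta^{-2}\,r(\delta). \tag{7}$$

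PROOF. Take two laws attaining $M_{2000q^2r}(\phi)$, and permute their coordinates at random. This makes them exchangeable. It preserves the agreement of their marginals and the two prices of $\phi$. Applying Theorem 2 changes each price by at most $2/q$, which proves (6).

The first inequality in (7) is Theorem 1(a) with $q=\lceil11/\eta\rceil$. The second is (6) with $q=\lceil4/\eta\rceil$. □

The Lipschitz condition cannot be replaced by boundedness. The payoff $\cos(\frac\pi2\sum_ix_i)$ is the parity function on $\{0,2\}^m$, so it has $M_k=2$ for every $k<m$. By (4), it has $T_\varepsilon=O(m^2\varepsilon)$.

## 5. BOUNDS GIVEN EXACT PRICES ON FEW BASKETS

Theorem 2 says nothing about exact quotes. In a frictionless market, a hedger may exploit tiny differences by taking enormous offsetting positions in nearly identical baskets. Each basket also supports an infinite-dimensional space of claims. The next proposition lets us use a rank argument, in which the size of positions plays no role.

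### 5.1. A Finite-Dimensionality Property of Baskets

Let $\mathcal Z_d$ be the class of random vectors in $[0,1]^m$ with independent coordinates, each having a density on $[0,1]$ of the form $\sum_{|l|\le d}a_le^{2\pi\mathrm ilz}$. Their laws span a space of dimension $(2d+1)^m$. Any one basket sees only a small part of it.

**PROPOSITION 4.** *For every $w\in R^m$, the laws of $w\cdot Z$, for $Z\in\mathcal Z_d$, span a linear space of dimension at most $2md+1$.*

PROOF. For one coordinate and real $s\ne0$,
$$E[e^{sZ_i}]=(e^s-1)\sum_{|l|\le d}\frac{a_l}{s+2\pi\mathrm il}=g(s)P_i(s),\qquad g(s)=\frac{e^s-1}{s\prod_{l=1}^d(s^2+4\pi^2l^2)},$$
where $P_i$ is a real polynomial of degree at most $2d$. The identity $E[e^{sZ_i}]=g(s)P_i(s)$ extends to $s=0$ by continuity. Hence
$$E[e^{t\,w\cdot Z}]=\prod_ig(tw_i)\cdot\prod_iP_i(tw_i).$$
The first product does not depend on $Z$. The second is a polynomial in $t$ of degree at most $2md$. The result follows because the Laplace transform is linear and injective on compactly supported signed measures. □

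### 5.2. A Lower Bound on the Number of Baskets

We say that $\phi$ is of *call type* if it depends on $x$ only through $(x_1-1)^+,\dots,(x_m-1)^+$. Every $\phi_j$ is of call type.

**THEOREM 4 (EXACT PRICES ON $N$ BASKETS).** *Let $\phi$ be admissible and of call type. Let $k,q,n$ be positive integers with $2qn\le m$. Fix $z\in[0,2]^{m-2qn}$, and define a payoff on $n$ stocks by*
$$\hat\phi(y)=\phi(y,0,\dots,0,z),\qquad y\in[0,2]^n.$$
*If $N\le2^k/(6m^2q^5)$, then*
$$B_N(\phi)\ge M_k(\hat\phi)-6/q.$$

Proposition 4 turns any hedge into a matrix of low rank. We then bound that rank from below by the pattern matrix method of Sherstov (2011), written out for an alphabet of size $q$. For threshold functions, matrix bounds of this kind are due to Razborov (2003). Their use against shallow networks with bounded weights goes back, in the form of discrepancy bounds, to Hajnal et al. (1993).

PROOF. The oscillation of $\phi$ is at most 1, so we may assume that $\|\phi\|\le1/2$. Let $f$ have the form (1), and put $\delta=\|\phi-f\|$. By Proposition 1, it suffices to show that $2\delta\ge M_k(\hat\phi)-6/q$. This is clear if $\delta>1/2$. We therefore assume that $\delta\le1/2$, so that $\|f\|\le1$.

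*A Matrix of Low Rank.* Let $d=mq^3$. For $u\in[0,1]^m$, let $u_i^*$ be the point of $[\frac1{2q},1-\frac1{2q}]$ nearest to $u_i$. Let $Z^u\in\mathcal Z_d$ have coordinate densities proportional to $\cos^{2d}(\pi(t-u_i^*))$, $0\le t\le1$.

The integral of this function is $4^{-d}\binom{2d}d\ge1/(2d+1)$. If $t\in[0,1]$ and $|t-u_i^*|>\frac1{2q}$, the cosine has modulus at most $\cos\frac\pi{2q}\le e^{-1/q^2}$. Using $3y^4\le e^{2y}$ with $y=mq$, we obtain
$$P(|Z_i^u-u_i|>1/q)\le3mq^3e^{-2mq}\le\frac1{mq}.$$
Consequently $E\|Z^u-u\|_\infty\le2/q$. For $u,v\in[0,1]^m$, define $H(u,v)=E[f(Z^u+v)]$. Then
$$|H(u,v)|\le1,\qquad|H(u,v)-\phi(u+v)|\le\delta+2/q. \tag{8}$$
The contribution of the $l$th basket to row $u$ is $v\mapsto E[g_l(w_l\cdot Z^u+w_l\cdot v)]$, which depends linearly on the law of $w_l\cdot Z^u$. By Proposition 4,
$$\operatorname{rank}H\le N(2md+1)\le3Nm^2q^3. \tag{9}$$

*A Discrete Certificate.* Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, and put $p_a=(2a+1)/(2q)$. For $\zeta\in\mathbb Z_q^n$, let
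$$\Phi(\zeta)=\hat\phi(1+p_{\zeta_1},\dots,1+p_{\zeta_n}).$$
Take two laws attaining $M_k(\hat\phi)$, and round each $(y_i-1)^+$ to the nearest $p_a$. This changes the payoff by at most $1/(2q)$. The difference $\psi$ of the resulting laws on $\mathbb Z_q^n$ satisfies
$$\sum_\zeta|\psi(\zeta)|\le2,\qquad\sum_\zeta\psi(\zeta)\Phi(\zeta)\ge M_k(\hat\phi)-1/q. \tag{10}$$
Moreover, $\psi$ is orthogonal to every function of at most $k$ coordinates.

*Choice of Rows and Columns.* Label the first $2qn$ stocks by triples in $\{1,\dots,n\}\times\{0,1\}\times\mathbb Z_q$.

- A row is a pair $a,b\in\mathbb Z_q^n$. Its vector $u$ has $u_{i,0,t}=p_{a_i+t}$ and $u_{i,1,t}=p_{b_i+t}$.
- A column is a pair $e\in\{0,1\}^n$, $c\in\mathbb Z_q^n$. Its vector $v$ equals 1 at the stocks $(i,e_i,c_i)$ and 0 at the other labeled stocks.

On the remaining stocks, set $u=v=z/2$. Let $\zeta_i=a_i+c_i$ if $e_i=0$, and $\zeta_i=b_i+c_i$ if $e_i=1$. Because $\phi$ is symmetric and of call type,
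$$\phi(u+v)=\Phi(\zeta).$$
Choose a row and a column independently and uniformly. Then $\zeta$ is uniform on $\mathbb Z_q^n$. With $\Psi(u,v)=q^n\psi(\zeta)$, (8) and (10) give
$$E[\Psi H]\ge M_k(\hat\phi)-2\delta-5/q. \tag{11}$$

*The Spectral Bound.* Regard kernels as operators between the $L^2$ spaces of the uniform laws on columns and on rows. Let $\omega=e^{2\pi\mathrm i/q}$, and expand
$$\Psi=\sum_{\gamma\in\mathbb Z_q^n}\hat\psi(\gamma)\,\omega^{\gamma\cdot\zeta},\qquad\hat\psi(\gamma)=\sum_{\zeta}\psi(\zeta)\,\omega^{-\gamma\cdot\zeta}.$$
We have $|\hat\psi(\gamma)|\le2$, and $\hat\psi(\gamma)=0$ unless $\gamma$ has more than $k$ nonzero entries.

The kernel $\omega^{\gamma\cdot\zeta}$ is a tensor product over $i$. Its $i$th factor is the constant 1 if $\gamma_i=0$. Otherwise it is
$$\omega^{\gamma_ia_i}\cdot1\{e_i=0\}\omega^{\gamma_ic_i}+\omega^{\gamma_ib_i}\cdot1\{e_i=1\}\omega^{\gamma_ic_i}.$$
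The two row functions here are orthonormal. The two column functions are orthogonal and have norm $2^{-1/2}$. So this factor has operator norm $2^{-1/2}$.

Factors with different values of $\gamma_i$ have orthogonal row functions and orthogonal column functions. The norm of $\Psi$ is therefore the largest norm of a term in its expansion, which is at most $2\cdot2^{-(k+1)/2}$.

By (8), the Hilbert-Schmidt norm of $H$ is at most 1, so its trace norm is at most $\sqrt{\operatorname{rank}H}$. Using (9),
$$E[\Psi H]\le\sqrt{6Nm^2q^32^{-k}}\le1/q.$$
Comparison with (11) completes the proof. □

## 6. BOUNDS ON BEST-OF AND WORST-OF OPTIONS

### 6.1. A Zero-One Law

The payoffs in the next theorem take values in $[0,1]$. A width near 1 thus means that the data can exclude almost no price.

**THEOREM 5 (OPTIONS ON RANKED STOCKS).** *For every $\eta\in(0,1)$ there are positive constants $c,C,m_0$ with the following property. Let $m\ge m_0$ and $1\le j\le m/2$. Let $\phi$ be the call on the $j$th best stock or the put on the $j$th worst stock, with strike 1. Let $(W,\lambda)$ be any one of the pairs*
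$$(M_k(\phi),\,k),\qquad(T_\varepsilon(\phi),\,\log(1/\varepsilon)),\qquad(B_N(\phi),\,\log N).$$
*Then*
$$W\ge1-\eta\ \text{ if }\lambda\le c\sqrt{jm},\qquad W\le\eta\ \text{ if }\lambda\ge C\sqrt{jm}.$$

PROOF. The reflection $x_i\mapsto2-x_i$ exchanges the two payoffs and preserves all three widths, so we take $\phi=\phi_j$. All constants below depend only on $\eta$.

The statements about $M_k$ follow from Proposition 2(b), because $jm/2\le j(m+1-j)\le jm$.

For the other two upper bounds, choose $k=O(\sqrt{jm})$ with $M_k(\phi_j)\le\eta/2$, and apply Theorem 1 with $q=\lceil22/\eta\rceil$. The factor $m$ in the number of calls is absorbed because $\log m=O(\sqrt{jm})$.

For the lower bound on $T_\varepsilon$, let $q=\lceil8/\eta\rceil$. For large $m$, Proposition 2(b) gives an integer $r\ge c_1\sqrt{jm}$ with $M_{2000q^2r}(\phi_j)\ge1-\eta/2$. By (6), $T_\varepsilon(\phi_j)\ge1-\eta$ whenever $\varepsilon\ge2^{-r}$.

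For the lower bound on $B_N$, let
$$q=\lceil12/\eta\rceil,\qquad n=\lfloor m/(4q)\rfloor,\qquad j'=\min(j,\lceil n/2\rceil).$$
Let $z$ have $j-j'$ entries equal to 2 and all others equal to 0. This is possible because $m-2qn\ge m/2$. The payoff in Theorem 4 is then $\hat\phi(y)=(y_{(j')}-1)^+$.

For large $m$ we have $j'(n+1-j')\ge c_2jm$. Proposition 2(b) therefore gives an integer $k\ge c_3\sqrt{jm}$ with $M_k(\hat\phi)\ge1-\eta/2$. By Theorem 4, $B_N(\phi_j)\ge1-\eta$ for all $N\le2^k/(6m^2q^5)$. For large $m$, this range includes all $N\le e^{c\sqrt{jm}}$. □

At fixed accuracy, the best-of call thus requires $e^{\Theta(\sqrt m)}$ baskets, and the call on the median requires $e^{\Theta(m)}$. Averaging over ranks changes the answer entirely. For the average of the calls on the top tenth of the stocks, Jackson's theorem and (2) give $M_k=O(1/k)$. By Theorem 1, any fixed accuracy is then achieved by $O(m)$ basket calls, or by a spread that does not depend on $m$.

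### 6.2. The Complexity of Approximating the Maximum

**COROLLARY 1.** *Fix $0<\delta<1/4$. The least $N$ for which a function of the form (1) is uniformly within $\delta$ of $\max_ix_i$ on $[0,1]^m$ is $e^{\Theta(\sqrt m)}$. The lower bound holds for arbitrary continuous $g_l$. The upper bound is attained by a constant plus terms of the form $a_l(w_l\cdot x-K_l)^+$.*

PROOF. Given such an approximation, rescale it to $[0,2]^m$, set $x_m=1$, and subtract 1. The result is a hedge for $\phi_1$ on $m-1$ stocks with error at most $2\delta$. Hence $B_N(\phi_1)\le4\delta<1$, and Theorem 5 gives the lower bound.

Conversely, Theorem 1(b) and Proposition 2(b) give a portfolio of $e^{O(\sqrt m)}$ calls within $\delta$ of $\phi_1$. On $[1,2]^m$ we have $\phi_1(x)=\max_i(x_i-1)$. □

## 7. CONCLUDING REMARKS

For symmetric Lipschitz payoffs on bounded prices, basket options and moments carry equivalent information in the worst case. At a fixed tolerance, the number of digits needed in the quotes is proportional to the number of stocks that must be observed jointly. For best-of calls and worst-of puts, no polynomial number of baskets and no inverse-polynomial spread guarantees a nontrivial price bound. This obstacle is separate from NP-hardness, since it remains with unlimited computing power.

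The lower bounds continue to hold when only long baskets trade. Those in Theorem 5 also hold when prices range over $R_+^m$. The upper bounds use both bounded prices and long-short baskets. We have not optimized the constants, and the results are asymptotic in character. Finally, Theorem 4 covers only payoffs of call type, and compares them with a restriction to a fraction of the stocks. We do not know whether the full equivalence (7) holds for every admissible payoff with $\log N$ in place of $r$, up to an additive term of order $\log m$.

## APPENDIX

PROOF OF PROPOSITION 1. If $\mu$ and $\nu$ agree on $f$, then $E_\mu[\phi]-E_\nu[\phi]\le2\|\phi-f\|$. Let $\delta=\inf_{f\in V}\|\phi-f\|$. If $\delta=0$, take $\mu=\nu$. Otherwise, the Hahn-Banach and Riesz theorems give a signed measure of total variation 1 that annihilates $V$ and integrates $\phi$ to $\delta$. Because it annihilates the constants, its positive and negative parts each have mass $1/2$. Doubling them gives the required laws. □

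PROOF OF PROPOSITION 3. Condition on the unordered values of $A$. Then $A_i=a_{\sigma(i)}$ for fixed $a\in[0,q]^m$ and a uniform permutation $\sigma$, and the mean of $\theta\cdot A$ has modulus at most $q|\sum_i\theta_i|$. Relabel so that $|\theta_1|\ge\dots\ge|\theta_m|$, and reveal $\sigma(1),\sigma(2),\dots$ in order.

Given the first $i-1$ values, consider two possible values of $\sigma(i)$. Their completions correspond one to one by exchanging position $i$ with a later position $l$. This exchange changes $\theta\cdot A$ by at most $q|\theta_i-\theta_l|\le2q|\theta_i|$. The $i$th martingale increment therefore lies, conditionally, in an interval of that length. By Hoeffding's lemma, its conditional moment generating function is at most $\exp(\lambda^2q^2\theta_i^2/2)$. Multiplying these bounds proves the result. □
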